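\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calj}{\mathcal{J}}
\newcommand{\calx}{\mathcal{X}}

\title{Accelerating greedy block Kaczmarz methods for $AXB=C$\\ with ill-conditioned $B$ by stepsizes alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a consistent matrix equation $AXB=C$, the greedy block Kaczmarz methods of Wang, Liu, Qu, and Hochstenbach need of the order of $\kappa_F(A)^2\kappa(B)^2$ iterations per digit in the worst case. We reduce the dependence on $\kappa(B)$ from quadratic to linear by varying only the stepsize. The row selection and the rank-one update are unchanged. For the deterministic method MWRBK, an adaptive rule needs $\calo(\ell\,\kappa_F(A)^2\kappa(B))$ iterations per digit, where $\ell$ is logarithmic in the smallest angle between nonparallel rows of $A$. For the randomized methods GRBK and RGRBK (with $\theta>0$), the same holds in expectation with a larger factor that is independent of $B$. MWRBK is also accelerated by a random stepsize sequence drawn in advance, at the price of logarithms and a power of the inverse angle. For $A=I$ we prove that the adaptive rate has optimal worst-case order, and that periodic Chebyshev stepsizes can fail to accelerate. The results hold in exact arithmetic. The rules need $\|B\|$ and bounds on $\kappa(B)$ and on the angle, and the random rule also needs a bound on $\kappa_F(A)$.
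\end{abstract}

\noindent{\bf Keywords:} greedy Kaczmarz methods, linear matrix equation, long steps, Chebyshev stepsizes, convergence factor

\noindent{\bf MSC Classification:} 15A24, 65F10

\section{Introduction}

Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$, and $C\in\R^{m\times n}$ be such that
\begin{equation}\label{eq:main}
AXB=C
\end{equation}
has a solution $X\in\R^{p\times q}$. Such equations arise, for example, in image restoration, where $A$ and $B$ model two kinds of blur. A block Kaczmarz method works with one row of $A$ at a time and performs the rank-one update
\begin{equation}\label{eq:update}
X^{k+1}=X^k+\tfrac{\alpha_k}{\|A_{i_k,:}\|^2}\,A_{i_k,:}^T\,(C_{i_k,:}-A_{i_k,:}X^kB)\,B^T .
\end{equation}
Xing, Bao, and Li \cite{XBL} draw $i_k$ at random. Wang, Liu, Qu, and Hochstenbach \cite{WLQH} choose it among the rows with a large residual. This gives the greedy randomized block Kaczmarz method (GRBK), its relaxed version (RGRBK), and the deterministic maximal weighted residual method (MWRBK). All three use a constant stepsize in $(0,2\|B\|^{-2})$. The best a priori factor for the squared error in \cite[Thms.~4.2--4.4]{WLQH} is
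\[
1-\kappa_F^{-2}\,\kappa(B)^{-2},\qquad
\kappa_F=\kappa_F(A)=\frac{\|A\|_F}{\sigma_{\min}(A)},\quad \kappa(B)=\frac{\|B\|}{\sigma_{\min}(B)} .
\]
In this paper we lower the exponent of $\kappa(B)$ from two to one, changing only the numbers $\alpha_k$.

{\bf Related work.}
The randomized greedy rules are due to Bai and Wu \cite{BW1,BW2}, and rates for the maximal weighted residual rule can be found in \cite{Nutini}. For \eqref{eq:main}, adaptive stepsizes are studied in \cite{NZ}, and greedy methods with momentum in \cite{WZT}. Su, Han, Zeng, and Xie \cite{SHZX} show for linear systems that the greedy bound holds for every realization. They also add momentum, and note that the resulting bound is no better. We know of no bound for GRBK, RGRBK, or MWRBK, with any stepsizes, that is subquadratic in $\kappa(B)$.

{\bf Some connections with other methods.}
For $m=1$, the update \eqref{eq:update} is Richardson's iteration, which is accelerated by Chebyshev stepsizes \cite{Young}. We use the stable ordering of these stepsizes due to Lebedev and Finogenov \cite{LF}; see also \cite{AGZ}. Long steps also accelerate gradient descent on smooth convex functions \cite{AP1}, and random steps do so on separable ones \cite{AP2}. These results do not cover MWRBK, which is a subgradient method for a maximum of quadratics. The difficulty is that the greedy rule may leave a row in the middle of a Chebyshev cycle. If the rule may be suspended during a cycle, linear dependence on $\kappa(B)$ is elementary (Remark~\ref{rem:hold}). Here the rule is applied afresh in every iteration.

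Other methods reduce the influence of $B$ by changing the update. One can factorize $B$ \cite[Sec.~3]{WLQH}, or solve for $A$ and $B$ in two stages \cite{XBL2}. Accelerated coordinate descent and Kaczmarz methods \cite{LS,LW}, applied blockwise, need $\calo(\sqrt m\,\kappa_F\,\kappa(B))$ expected iterations per digit, using momentum and additional matrix iterates. The order $\kappa_F^2\,\kappa(B)$ obtained below is smaller when $\kappa_F^2\ll m$, and larger when $\kappa_F^2\gg m$.

{\bf Our contributions.}
We say that a method needs $\calo(T)$ iterations per digit if its squared relative error is at most $\Gamma e^{-k/T}$. Our prefactors $\Gamma$ are polynomial in $\kappa(B)$ and in the quantity $H$ below. Let $\chi<1$ bound the absolute cosines between nonparallel rows of $A$. Let $\theta\in(0,1]$ be the parameter of RGRBK, with $\theta=\frac12$ for GRBK and $\theta=1$ for MWRBK. Put
\begin{equation}\label{eq:H}
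H=\frac{5}{\theta\,(1-\chi)},\qquad \ell=\ln(4H).
\end{equation}

Our main result is an adaptive stepsize rule that keeps the order of the average cost per iteration. With it, MWRBK needs $\calo(\ell\,\kappa_F^2\,\kappa(B))$ iterations per digit, for every consistent equation and every initial guess. For GRBK and RGRBK the bound holds in expectation, with $\omega H^2$ in place of $\ell$. Here $\omega$, defined in \eqref{eq:omega}, is a weighted count of the rows that are strongly correlated with a given row.

Next, we show that the stepsizes need not react to the iterates. For MWRBK, a random sequence drawn in advance gives the order $\kappa_F^2\,\kappa(B)$ in expectation, up to a factor $H^4\ln^4(H\kappa_F\kappa(B))$.

Finally, we prove three lower bounds for $A=I$. No choice of rows and stepsizes beats the order $\kappa_F^2\,\kappa(B)$ in the worst case. Stepsizes in $(0,2\|B\|^{-2})$ cannot beat $\kappa_F^2\,\kappa(B)^2$, so our rate cannot come from a sharper analysis of the methods in \cite{WLQH}. Periodic Chebyshev stepsizes can be equally slow. Table~\ref{tab} gives an overview.

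\begin{table}[ht]
\centering\small
\caption{Order of the number of iterations per digit, with $L=\ln(H\kappa_F\kappa(B))$. The upper bounds for randomized rows or stepsizes hold in expectation. The last three lines are worst-case lower bounds for $A=I$.}\label{tab}
\begin{tabular}{llll}
\hline\rule{0pt}{2.5ex}%
Row selection & Stepsizes & Iterations & Result\\ \hline\rule{0pt}{2.8ex}%
GRBK, RGRBK, MWRBK & constant & $\kappa_F^2\,\kappa(B)^2$ & \cite{WLQH}\\[0.5mm]
MWRBK & adaptive & $\ell\,\kappa_F^2\,\kappa(B)$ & Thm.~\ref{thm:mwrbk}\\[0.5mm]
GRBK, RGRBK ($\theta>0$) & adaptive & $\omega H^2\kappa_F^2\,\kappa(B)$ & Thm.~\ref{thm:grbk}\\[0.5mm]
MWRBK & drawn in advance & $H^4L^4\kappa_F^2\,\kappa(B)$ & Thm.~\ref{thm:random}\\[2mm]
any & any & $\kappa_F^2\,\kappa(B)$ & Thm.~\ref{thm:lower}(a)\\[0.5mm]
any & in $(0,2\|B\|^{-2})$ & $\kappa_F^2\,\kappa(B)^2$ & Thm.~\ref{thm:lower}(b)\\[0.5mm]
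MWRBK & periodic Chebyshev & $\kappa_F^2\,\kappa(B)^2$ & Thm.~\ref{thm:lower}(c)\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation and recalls the methods. Section~\ref{sec:two} proves two properties of greedy selection. Sections~\ref{sec:adaptive} and~\ref{sec:random} treat adaptive and random stepsizes, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

Throughout, \eqref{eq:main} is consistent, $A$ has no zero rows, $B\ne0$, and arithmetic is exact. We write $\|\cdot\|$ for the 2-norm, $\sigma_{\min}$ for the smallest nonzero singular value, and $c_0$ for an absolute constant that may change from line to line. Let $u_i=A_{i,:}^T/\|A_{i,:}\|$. We fix numbers $\kappa$ and $\chi\in[0,1)$ with
\[
\kappa\ge\max\{\kappa(B),2\},\qquad |u_i^Tu_j|\le\chi\quad\text{whenever } u_j\ne\pm u_i .
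\]
Note that $H\ge5$ and $2.9<\ell\le H$. The solution closest to the initial guess $X^0$ is
\[
X_*^0=A^+CB^++X^0-A^+AX^0BB^+ .
\]
For $X^0=0$ this is the minimum norm solution. Algorithm~\ref{alg:greedy} states the three methods of \cite{WLQH} with a variable stepsize.

\begin{algorithm}[ht]\small
\caption{GRBK ($\theta=\frac12$), RGRBK ($0<\theta<1$), and MWRBK ($\theta=1$)}\label{alg:greedy}
\begin{algorithmic}[1]
\State {\bf Input:} $X^0$ and $\theta$; set $R^0=C-AX^0B$
\For{$k=0,1,2,\dots$ while $R^k\ne0$}
\State Set $\xi_k=\theta\max_i\|R^k_{i,:}\|^2/\|A_{i,:}\|^2+(1-\theta)\|R^k\|_F^2/\|A\|_F^2$
\State Set $\calj_k=\{i:\|R^k_{i,:}\|^2\ge\xi_k\|A_{i,:}\|^2\}$
\State If $\theta=1$, take $i_k=\min\calj_k$; otherwise draw $i_k\in\calj_k$ with probability proportional to $\|R^k_{i_k,:}\|^2$
\State Choose $\alpha_k$, compute $X^{k+1}$ by \eqref{eq:update}, and update $R^{k+1}=C-AX^{k+1}B$
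\EndFor
\end{algorithmic}
\end{algorithm}

If $R^k=0$, then $X^k=X_*^0$, and we regard the iterates as constant from then on. The result that we improve is the following.

\begin{theorem}[{\cite[Thms.~4.2--4.4]{WLQH}}]\label{thm:old}
Let $\alpha_k=\alpha\in(0,2\|B\|^{-2})$ and $X^0=A^+AX^0BB^+$. Then
\[
\E\|X^k-X_*^0\|_F^2\le\delta^k\|X^0-X_*^0\|_F^2,\qquad
\delta=1-(2\alpha-\alpha^2\|B\|^2)\,\sigma_{\min}^2(B)\,\kappa_F^{-2}.
\]
\end{theorem}

The cited theorems also contain iteration-dependent factors $\delta_{k,\theta}\le\delta$. These retain the term $(2\alpha-\alpha^2\|B\|^2)\sigma_{\min}^2(B)$, which is at most $\kappa(B)^{-2}$.

We work with the quantities
\[
Y^k=(X_*^0-X^k)B,\qquad S=B^TB/\|B\|^2,\qquad a_k=\alpha_k\|B\|^2,
\]
and call $a_k$ the \emph{step}. The columns of $X_*^0-X^k$ lie in $\operatorname{range}(A^T)$, and its transposed rows lie in $\operatorname{range}(B)$. Hence
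\begin{equation}\label{eq:convert}
\sigma_{\min}(B)\,\|X^k-X_*^0\|_F\le\|Y^k\|_F\le\|B\|\,\|X^k-X_*^0\|_F .
\end{equation}
All row vectors to which we apply $S$ lie in the row space of $B$, where the eigenvalues of $S$ are in $[\kappa^{-2},1]$. The weighted residual of row $i$ is $R^k_{i,:}/\|A_{i,:}\|=u_i^TY^k$, and
\[
Y^{k+1}=Y^k-a_k\,u_{i_k}u_{i_k}^TY^kS .
\]
Thus, if $Y=W+uz$ with $u=u_i$ and $u^TW=0$, then $\|Y\|_F^2=\|W\|_F^2+\|z\|^2$. A step $a$ on any row parallel to $u$ acts as
\begin{equation}\label{eq:row}
W+uz\ \longmapsto\ W+u\,z(I-aS).
\end{equation}

Every matrix $Y$ with columns in $\operatorname{range}(A^T)$ satisfies
\begin{equation}\label{eq:max}
\max_i\|u_i^TY\|^2\ge\|AY\|_F^2/\|A\|_F^2\ge\kappa_F^{-2}\|Y\|_F^2 .
\end{equation}
Therefore, as in \cite{SHZX}, every possible selection $r=u_{i_k}^TY^k$ satisfies
\begin{equation}\label{eq:selected}
\|r\|^2\ge\theta\max_i\|u_i^TY^k\|^2,\qquad \|r\|^2\ge\kappa_F^{-2}\|Y^k\|_F^2 .
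\end{equation}

Let $T_d$ be the Chebyshev polynomial of degree $d$, and define
\[
y(s)=\frac{\kappa^2+1-2\kappa^2s}{\kappa^2-1},\qquad \tau_d=T_d(y(0)),\qquad P_d(s)=\frac{T_d(y(s))}{\tau_d}.
\]
Then $P_d(0)=1$, $|P_d|\le1/\tau_d$ on $[\kappa^{-2},1]$, and
\begin{equation}\label{eq:cheb}
\tfrac12e^{2d/\kappa}\le\tau_d\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^d,\qquad
T_{2d}=2T_d^2-1,\qquad T_d^2+T_{2d}^2\ge\tfrac7{16}.
\end{equation}
The last inequality is $t+(2t-1)^2\ge\frac7{16}$ with $t=T_d^2$. The polynomial $P_d$ is a product of $d$ factors $1-as$ with $1<a<\kappa^2$. For an ordered list of factors, a \emph{head} is the product of an initial segment and a \emph{tail} is the product of a final segment. The following ordering is that of \cite{LF,AGZ}. We include a proof of the bounds that we need.

\begin{lemma}\label{lem:order}
If $d$ is a power of two, the factors of $P_d$ can be ordered so that, on $[\kappa^{-2},1]$, every tail has modulus at most $1$ and every head has modulus at most $4d^2$.
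\end{lemma}

\begin{proof}
For $0<\varphi<\pi$ let $F_{d,\varphi}(s)=(T_d(y(s))-\cos\varphi)/(\tau_d-\cos\varphi)$. Then $P_d=F_{d,\pi/2}$ and
\[
F_{2d,\varphi}=F_{d,\varphi/2}\,F_{d,\pi-\varphi/2}.
\]
Order the factors recursively, with those of $F_{d,\varphi/2}$ first. On $[\kappa^{-2},1]$ we have $|F_{d,\varphi}|\le1$ if $\varphi\ge\pi/2$, and $|F_{d,\varphi}|\le\cot^2(\varphi/2)$ otherwise. By induction, every proper tail of $F_{d,\varphi}$ is a product of polynomials $F_{d',\varphi'}$ with $\varphi'>\pi/2$. Together with $|P_d|\le1$, this proves the first claim.

For the second, we show that the heads of $F_{d,\varphi}$ are bounded by $(\pi d/\varphi)^2$. This is clear for $d=1$. A head of $F_{2d,\varphi}$ is either a head of $F_{d,\varphi/2}$, or $F_{d,\varphi/2}$ times a head of $F_{d,\pi-\varphi/2}$. The induction step is immediate in the first case. In the second it follows from $\varphi\cot(\varphi/4)\le2\pi-\varphi$, which holds because $\varphi(1+\cot(\varphi/4))$ increases on $(0,\pi]$ to the value $2\pi$.
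\end{proof}

We call the steps $a$ in this order the \emph{Chebyshev cycle} of degree $d$.

\begin{remark}\label{rem:hold}
Suppose that the selected row could be kept for the $d=\lceil\kappa\rceil$ steps of $P_d$. Since $\tau_d>2$, \eqref{eq:row} and \eqref{eq:selected} show that $\|Y\|_F^2$ would shrink at least by the factor $1-\frac34\kappa_F^{-2}$. This is an inexact projection in the spirit of \cite{LR}, and it is the simpler option when the selection rule may be altered. Algorithm~\ref{alg:greedy} does not allow it, and Theorem~\ref{thm:lower}(c) shows that the difference matters.
\end{remark}

\section{Two properties of greedy selection}\label{sec:two}

Long steps can increase the error. Under MWRBK, however, the part of the error orthogonal to the selected row never increases. Define
\[
V(Y)=\|Y\|_F^2-\max_i\|u_i^TY\|^2=\min_i\|(I-u_iu_i^T)Y\|_F^2 .
\]

\begin{lemma}\label{lem:V}
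For MWRBK with arbitrary real steps, $V(Y^{k+1})\le V(Y^k)$.
\end{lemma}

\begin{proof}
With $u=u_{i_k}$, \eqref{eq:row} gives
\[
V(Y^{k+1})\le\|(I-uu^T)Y^{k+1}\|_F^2=\|(I-uu^T)Y^k\|_F^2=V(Y^k).\qedhere
\]
\end{proof}

The second property is that the greedy rule returns to a row whose residual has been made large. For $\theta<1$ we need the quantity
\begin{equation}\label{eq:omega}
\omega=\max_i\ \|A_{i,:}\|^{-2}\sum_{j:\ |u_i^Tu_j|>\sqrt\theta/2}\|A_{j,:}\|^2 .
\end{equation}
For example, $\omega=1$ for orthogonal rows, and $\omega\le81$ for a periodic convolution with a $5\times5$ kernel, whatever the image size.

\begin{lemma}\label{lem:lock}
Let $Y=W+uz$ with $u=u_i$ and $u^TW=0$, and let $\beta=\max_j\|u_j^TW\|$.
\begin{itemize}
\item[(a)] If $\|z\|>\beta/(1-\chi)$, the rows with maximal weighted residual are exactly those parallel to $u$.
\item[(b)] If in addition $\theta<1$ and $\|z\|>2\beta/\sqrt\theta$, a row parallel to $u$ is selected with probability at least $1/\omega$.
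\item[(c)] If $\|z\|\le\beta/4$, then $V(Y)\le\|W\|_F^2-\beta^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Rows parallel to $u$ have weighted residual $\pm z$. All rows satisfy $\|u_j^TY\|\le|u_j^Tu|\,\|z\|+\beta$, which gives (a).

In (b), the same estimate gives $\|u_j^TY\|<\sqrt\theta\,\|z\|$ if $|u_j^Tu|\le\sqrt\theta/2$, so these rows are not in the index set. Row $i$ is in the set and has maximal weighted residual. Its probability is therefore at least $\|A_{i,:}\|^2$ divided by the sum of $\|A_{j,:}\|^2$ over the set.

In (c), some row has $\|u_j^TY\|\ge3\beta/4$. Hence $V(Y)\le\|W\|_F^2+\beta^2/16-9\beta^2/16$.
\end{proof}

\section{Adaptive stepsizes and their convergence}\label{sec:adaptive}

\subsection{The stepsize rule}

Let $\nu$ be the smallest power of two with $\tau_\nu\ge2H$, and let $K=3H\tau_{2\nu}$. Since $\tau_1\le\frac53$, we have $\nu\ge2$ and $\tau_{\nu/2}<2H$. By \eqref{eq:cheb},
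\begin{equation}\label{eq:nu}
\nu<\kappa\ell,\qquad \tau_\nu\le8H^2,\qquad K\le384H^5,\qquad K/\tau_\nu\le48H^3\le e^{3\ell}.
\end{equation}

We group the iterations into \emph{rounds}, described in Algorithm~\ref{alg:round}. If a single step makes enough progress, the round consists of that step. Otherwise the selected residual belongs mostly to small eigenvalues of $S$, but it also has a component belonging to larger ones. Phase~I amplifies this component, so that the greedy rule keeps returning to the row. Phase~II uses this time to reduce the part belonging to small eigenvalues. Phase~III damps the amplified component.

\begin{algorithm}[ht]\small
\caption{The steps of one round}\label{alg:round}
\begin{algorithmic}[1]
\State Let $i$ be the row selected in the first iteration of the round, and $r$ its weighted residual at that time. Below, $z$ is always the current weighted residual of row $i$.
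\State {\bf Short round.} If $a=1$ or $a=\kappa/6$ gives $\|r(I-aS)\|^2\le(1-\frac1{6\kappa})\|r\|^2$, take that step and end the round. Otherwise the round is {\bf long}.
\State {\bf Phase I.} Repeat, with $h=\|z(I-\kappa S)\|/\|r\|$:
\Statex \qquad if $h<H$, take $a>\kappa$ such that $\|z(I-aS)\|=H\|r\|$;
\Statex \qquad if $H\le h<K$, take $a=\kappa$;
\Statex \qquad if $h\ge K$, take $a\in(0,\kappa]$ such that $\|z(I-aS)\|=K\|r\|$, and end the phase.
\State {\bf Phase II.} Take the Chebyshev cycle of degree $\nu$ if $\|zP_\nu(S)\|\ge H\|r\|$, and that of degree $2\nu$ otherwise.
\State {\bf Phase III.} If $\theta=1$, take $\lceil3\kappa\ell\rceil$ steps $a=1$. If $\theta<1$, take steps $a=1$ until $\|z\|<H\|r\|$.
\end{algorithmic}
\end{algorithm}

Each step is one iteration of Algorithm~\ref{alg:greedy}, applied to the row selected there. For $\theta<1$ we add one convention. If an iteration of a long round selects a row that is not parallel to row $i$, we take $a=0$ and do not advance in Algorithm~\ref{alg:round}. We call such an iteration \emph{idle}, and all others \emph{active}. Idle iterations are counted in our bounds. MWRBK has none.

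The steps in Phase~I exist by continuity, and each is $\kappa$ or a root of a quadratic equation. The required vector $zS$ is a multiple of $(R_{i,:}B^T)B$, which the residual update forms anyway. The test in Phase~II costs $\nu$ products of a vector with $S$, once per long round. Hence the average cost per iteration remains $\calo(pq+qn+mp+mn)$, as in \cite{WLQH}, and no additional matrix is stored.

\subsection{The progress in one round}

Let $\Pi$ be the spectral projector of $S$ for $[0,2/\kappa]$. It is used only in the analysis. By \eqref{eq:row}, a step $a\in[0,\kappa]$ on any row does not increase $\|Y\Pi\|_F$.

In this subsection, $Y=W+ur$ is the state at the start of a round, with $u=u_i$. By homogeneity we may assume $\|r\|=1$.

\begin{lemma}\label{lem:phases}
In a long round, $\|r\Pi\|^2\ge\frac{11}{12}$. Phases I and II take at most $4\kappa\ell$ active iterations, all on rows parallel to $u$. After each of them, $H\le\|z\|\le16\nu^2K$. They end in a state $W+uz'$ with
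\[
\|z'\|\le e^{3\ell},\qquad\|z'\Pi\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Since $a=1$ fails the test in line 2,
\[
\kappa^{-2}\le rSr^T\le r(2S-S^2)r^T<\tfrac1{6\kappa}.
\]
Hence $\kappa>6$ and $\|r(I-\Pi)\|^2\le\frac\kappa2\,rSr^T<\frac1{12}$. Since $a=\kappa/6$ also fails,
\[
\tfrac\kappa3\,rSr^T-\tfrac{\kappa^2}{36}\|rS\|^2<\tfrac1{6\kappa}\le\tfrac\kappa6\,rSr^T,
\]
so $\|rS\|^2>\frac6\kappa\,rSr^T$. Let $\Pi'$ be the spectral projector for $(3/\kappa,1]$. From $\|rS(I-\Pi')\|^2\le\frac3\kappa\,rSr^T$ we obtain
\begin{equation}\label{eq:seed}
\|r\Pi'\|^2\ge\|rS\Pi'\|^2>\tfrac3\kappa\,rSr^T\ge\kappa^{-3}.
\end{equation}

By \eqref{eq:selected}, $\beta=\max_j\|u_j^TW\|\le\theta^{-1/2}+1\le2\theta^{-1/2}$. Therefore
\begin{equation}\label{eq:Hlock}
H>\max\{\beta/(1-\chi),\ 2\beta/\sqrt\theta\}.
\end{equation}
By Lemma~\ref{lem:lock}(a), MWRBK selects a row parallel to $u$ in every state $W+uz$ with $\|z\|\ge H$. For $\theta<1$, all active iterations use such rows by definition. It thus suffices to follow $z$ under \eqref{eq:row} and to check that $\|z\|\ge H$ after each step.

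In Phase~I we have $H\le\|z\|\le K$ by construction. Moreover, $\|z\Pi\|\le H$ throughout: a step $a\le\kappa$ does not increase this norm, and a step $a>\kappa$ leaves $\|z\|=H$. Every step except the last has $a\ge\kappa$, so it at least doubles $\|z\Pi'\|$. By \eqref{eq:seed} and \eqref{eq:nu}, the number of steps is at most
\[
\log_2(2K\kappa^{3/2})\le8\ell+\kappa\le2\kappa\ell .
\]

At the start of Phase~II we have $\|z\|=K$, and \eqref{eq:cheb} gives
\[
\|zP_\nu(S)\|^2+\|zP_{2\nu}(S)\|^2\ge\tfrac7{16}K^2/\tau_{2\nu}^2>2H^2 .
\]
The chosen cycle therefore produces a vector $z'$ with $\|z'\|\ge H$. Each intermediate vector is mapped to $z'$ by a tail, so by Lemma~\ref{lem:order} its norm is also at least $H$. The bound on the heads shows that its norm is at most $16\nu^2K$. Finally, $\|z'\|\le K/\tau_\nu\le e^{3\ell}$ and $\|z'\Pi\|\le H/\tau_\nu\le\frac12$, and the cycle has fewer than $2\kappa\ell$ steps.
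\end{proof}

The greedy rule may leave the row before Phase~III has removed all of the amplified component. A long round may therefore increase $\|Y\|_F$. We compensate by giving extra weight to the small eigenvalues:
\[
\Psi(Y)=\|Y\|_F^2+\Lambda\|Y\Pi\|_F^2,\qquad
\Lambda=\begin{cases}16\ell,&\theta=1,\\ 3H^2,&\theta<1.\end{cases}
\]

\begin{lemma}\label{lem:round}
If a round has $t$ active iterations, then $t\le8\kappa\ell$, and the round decreases $\Psi$ by at least $t\|r\|^2/(6\kappa)$. Every iterate within the round satisfies $\|Y^k\|_F^2\le c_0H^{14}\kappa^4\|Y\|_F^2$.
\end{lemma}

\begin{proof}
A short round decreases $\|Y\|_F^2$ by at least $1/(6\kappa)$ and does not increase $\|Y\Pi\|_F$. So consider a long round. The last claim follows from Lemma~\ref{lem:phases} and \eqref{eq:nu}, because steps $a=1$ do not increase the Frobenius norm. It remains to show that Phase~III has at most $4\kappa\ell$ active iterations and that $\Psi$ decreases by at least $4\ell/3$.

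Let $Z_0=W+uz'$ be the state at the start of Phase~III. By Lemma~\ref{lem:phases},
\begin{equation}\label{eq:gain}
\|Z_0\Pi\|_F^2=\|Y\Pi\|_F^2-\|r\Pi\|^2+\|z'\Pi\|^2\le\|Y\Pi\|_F^2-\tfrac23 .
\end{equation}

\emph{The case $\theta<1$.} After $j$ active iterations of Phase~III, $\|z\Pi\|\le\frac12$ and $\|z(I-\Pi)\|\le e^{3\ell-2j/\kappa}$. The phase therefore has at most $\lceil3\kappa\ell/2\rceil$ active iterations. At its end $\|z\|<H$, so by \eqref{eq:gain} the round changes $\Psi$ by at most $H^2-\frac23\Lambda=-H^2\le-4\ell/3$.

\emph{The case $\theta=1$.} Now the selected row may change. Let $N=\lceil3\kappa\ell\rceil\le4\kappa\ell$. Let $Z_0,\dots,Z_N$ be the states in Phase~III, and let $r_j$ be the weighted residual selected at $Z_j$. Put
\[
D=\|Z_0\Pi\|_F^2-\|Z_N\Pi\|_F^2=\sum_{j<N}r_j\Pi(2S-S^2)r_j^T\ \ge\ \frac\kappa2\sum_{j<N}\|r_jS\Pi\|^2 .
\]
The matrix $Z_j$ is obtained from $Y+u(z'-r)$ by subtracting $j$ terms, each a unit vector times one of $r_0S,\dots,r_{j-1}S$. All weighted residuals at $Y$ have norm at most $1$. The Cauchy--Schwarz inequality gives
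\[
\|r_j\Pi\|\le1+\|z'\Pi\|+\|r\Pi\|+\sum_{l<j}\|r_lS\Pi\|\le\tfrac52+\sqrt{2ND/\kappa}.
\]
Consequently $\|r_j\Pi\|^2\le g:=\frac{25}2+16\ell D$ for all $j<N$.

Let $\varepsilon_j=\|Z_j\|_F^2-\|W\|_F^2$. Since $V(Y)=\|W\|_F^2$, Lemma~\ref{lem:V} gives $\varepsilon_j\le\|r_j\|^2$. Hence
\[
\varepsilon_{j+1}\le\varepsilon_j-r_jSr_j^T\le\varepsilon_j-\tfrac2\kappa\big(\|r_j\|^2-g\big)\le\big(1-\tfrac2\kappa\big)\varepsilon_j+\tfrac2\kappa\,g .
\]
As $\varepsilon_0=\|z'\|^2\le e^{6\ell}$ and $N\ge3\kappa\ell$, we get $\varepsilon_N\le1+g$. This means that $\|Z_N\|_F^2\le\|Y\|_F^2+g$. Together with \eqref{eq:gain},
\[
\Psi(Z_N)-\Psi(Y)\le\tfrac{25}2+16\ell D-16\ell\big(\tfrac23+D\big)=\tfrac{25}2-\tfrac{32}3\ell\le-\tfrac43\ell .\qedhere
\]
\end{proof}

\subsection{The MWRBK method}

We can now prove the main result.

\begin{theorem}[Improvement of {\cite[Thm.~4.4]{WLQH}}]\label{thm:mwrbk}
Let \eqref{eq:main} be consistent, and run MWRBK from an arbitrary $X^0$ with the steps of Algorithm~\ref{alg:round}. Then, for all $k\ge0$,
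\[
\|X^k-X_*^0\|_F^2\le\Gamma\,\exp\Big(-\frac{k}{100\,\ell\,\kappa_F^2\,\kappa}\Big)\,\|X^0-X_*^0\|_F^2,\qquad \Gamma=c_0H^{16}\kappa^6 .
\]
At the end of every round, the bound holds with $\Gamma=17\ell\kappa^2$.
\end{theorem}

\begin{proof}
We first argue for any $\theta\in(0,1]$. Let $\eta=1/(6(1+\Lambda)\kappa_F^2\kappa)$, and let $N_k$ be the number of active iterations among the first $k$. By \eqref{eq:selected}, $\|r\|^2/(6\kappa)\ge\eta\,\Psi(Y)$ at the start of each round. By Lemma~\ref{lem:round}, a round with $t$ active iterations thus multiplies $\Psi$ by at most $1-\eta t\le e^{-\eta t}$. Hence, at the end of a round,
\[
\|Y^k\|_F^2\le(1+\Lambda)\,e^{-\eta N_k}\|Y^0\|_F^2 .
\]
For a general $k$, apply this at the start of the current round and use the last claim of Lemma~\ref{lem:round}. Since $8\kappa\ell\eta\le1$ and $1+\Lambda\le4H^2$, \eqref{eq:convert} gives
\begin{equation}\label{eq:path}
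\|X^k-X_*^0\|_F^2\le c_0H^{16}\kappa^6\,e^{-\eta N_k}\|X^0-X_*^0\|_F^2 .
\end{equation}
For $\theta=1$ we have $N_k=k$, $6(1+\Lambda)\le100\ell$, and $1+\Lambda\le17\ell$. Both claims follow.
\end{proof}

\begin{remark}
MWRBK and its steps do not change when the rows of $A$ and $C$ are scaled. So $\kappa_F$ in Theorem~\ref{thm:mwrbk} may be replaced by its infimum over all row scalings. If $A$ has full row rank, the Gram matrix of the $u_i$ has smallest eigenvalue at least $\kappa_F^{-2}$. Its $2\times2$ principal submatrices show that $\chi=1-\kappa_F^{-2}$ is admissible, which gives $\ell=\ln(20\kappa_F^2)$.
\end{remark}

\subsection{The GRBK and RGRBK methods}

\begin{theorem}[Improvement of {\cite[Thms.~4.2 and 4.3]{WLQH}} for $\theta>0$]\label{thm:grbk}
Let \eqref{eq:main} be consistent and $0<\theta<1$. Run Algorithm~\ref{alg:greedy} from an arbitrary $X^0$ with the steps of Algorithm~\ref{alg:round}. Then, for all $k\ge0$, with idle iterations included,
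\[
\E\|X^k-X_*^0\|_F^2\le c_0H^{16}\kappa^6\exp\Big(-\frac{k}{20\,\omega H^2\,\kappa_F^2\,\kappa}\Big)\,\|X^0-X_*^0\|_F^2 .
\]
\end{theorem}

\begin{proof}
The first iteration of a round is active. Every later one starts with $\|z\|\ge H\|r\|$. By \eqref{eq:Hlock} and Lemma~\ref{lem:lock}(b), it is active with conditional probability at least $1/\omega$. We count iterations after exact termination as active. Then
\[
\E\,e^{-\eta N_k}\le\big(1-(1-e^{-\eta})/\omega\big)^k\le\exp\big(-(1-e^{-\eta})k/\omega\big).
\]
Since $6(1+\Lambda)\le19H^2$ and $\eta\le\frac1{10}$, we have $1-e^{-\eta}\ge\frac{19}{20}\eta\ge1/(20H^2\kappa_F^2\kappa)$. Now take expectations in \eqref{eq:path}.
\end{proof}

\section{Stepsizes drawn in advance}\label{sec:random}

In this section $\theta=1$, and the steps do not depend on the iterates. We precede the Chebyshev steps by one very long step and postpone one of them. For a suitable random choice, the residual of the selected row stays large until the postponed step and then drops abruptly. Lemma~\ref{lem:lock}(c) turns this drop into a decrease of $V$. By Lemma~\ref{lem:V}, the other choices cannot undo it.

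Here $\kappa_F$ may be replaced throughout by an upper bound. Put
\[
\zeta=\frac1{30H^2\ln\kappa},\qquad J=\lceil\log_2(12H\kappa_F\kappa^2)\rceil,\qquad L=\ln(H\kappa_F\kappa).
\]
Let $\bar\nu$ be the smallest power of two with $\bar\nu\ge\kappa(8/\zeta+J)$. For $d\in\{\bar\nu,2\bar\nu\}$, \eqref{eq:cheb} gives
\begin{equation}\label{eq:taubig}
\tau_d\ge\max\{1/\zeta,\ 2^{J+1}\}\ge\kappa^2 .
\end{equation}

We fix a set $\calx_d$ of at most $5\zeta^{-1}\ln\kappa$ roots of $P_d$ such that the intervals
\[
I_x=\{s\in[\kappa^{-2},1]:|1-s/x|\le\zeta\},\qquad x\in\calx_d,
\]
cover $[\kappa^{-2},1]$. To construct it, write $s=\kappa^{-2}+(1-\kappa^{-2})\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. The derivative of $\ln s$ with respect to $\varphi$ is at most $s^{-1/2}\le\kappa$, and every $\varphi$ is within $\pi/(2d)$ of the angle of a root. So every $s$ has a root $x$ with $|\ln(s/x)|\le\zeta/4$. Split the range of $\ln s$ into $\lceil4\zeta^{-1}\ln\kappa\rceil$ equal pieces, and take such a root for each midpoint. On the corresponding piece $|\ln(s/x)|\le\zeta/2$, so this piece lies in $I_x$.

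\begin{algorithm}[ht]\small
\caption{The steps of one random block}\label{alg:block}
\begin{algorithmic}[1]
\State Draw $d\in\{\bar\nu,2\bar\nu\}$, then $j\in\{-J,\dots,J\}$, then $x\in\calx_d$, each uniformly
\State Take the step $M=2^j\tau_d^2$
\State Take the Chebyshev cycle of degree $d$ without the step $1/x$, and then the complete cycle
\State Take the postponed step $1/x$
\State Take the complete cycle once more
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let \eqref{eq:main} be consistent, and run MWRBK from an arbitrary fixed $X^0$ with independent blocks from Algorithm~\ref{alg:block}. Each block has at most $c_0H^2L\kappa$ iterations. The iterate $X$ after $t$ blocks satisfies
\[
\E\|X-X_*^0\|_F^2\le4H^2\kappa^2\exp\Big(-\frac{t}{c_0H^2L^3\kappa_F^2}\Big)\,\|X^0-X_*^0\|_F^2 .
\]
\end{theorem}

\begin{proof}
A block has at most $6\bar\nu+1$ steps, which gives the first claim. Let a block lead from $Y=W+ur\ne0$ to $Y^+$, where $u$ is the first selected row. Write $V=V(Y)=\|W\|_F^2$.

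\emph{A bound for every block.} The factors $1-as$ of the block multiply to $(1-Ms)P_d(s)^3$. By \eqref{eq:taubig} we have $M\ge2\kappa^2$, and this product has modulus at most $2^J/\tau_d\le\frac12$ on $[\kappa^{-2},1]$. Every proper tail of the block has modulus at most $1$. Indeed, it is a product of tails of $P_d$, possibly multiplied by $(1-s/x)P_d(s)$, and the latter is bounded by $\kappa^2/\tau_d\le1$.

If all rows selected in the block are parallel to $u$, then $\|Y^+\|_F^2\le V+\frac14\|Y\|_F^2$. Otherwise, consider the last iteration whose row is not parallel to the preceding row $u'$. Write the state before this iteration as $W'+u'z'$ with $u'^TW'=0$. Lemma~\ref{lem:V} gives $\|W'\|_F^2\le V$, and Lemma~\ref{lem:lock}(a) gives $\|z'\|\le\|W'\|_F/(1-\chi)$. So this state has squared norm at most $H^2V$. The remaining steps apply a proper tail to a single row. In both cases,
\[
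\|Y^+\|_F^2\le H^2V+\tfrac14\|Y\|_F^2 .
\]
For $\Phi(Y)=\max\{V(Y),\ \|Y\|_F^2/(4H^2)\}$, this and Lemma~\ref{lem:V} imply
\begin{equation}\label{eq:Phi}
\Phi(Y^+)\le\max\{V(Y^+),\ \tfrac12\Phi(Y)\}\le\Phi(Y).
\end{equation}

\emph{A successful choice.} We claim that at least one triple $(d,j,x)$ gives
\begin{equation}\label{eq:success}
\Phi(Y^+)\le(1-\tfrac12\kappa_F^{-2})\,\Phi(Y).
\end{equation}
If $V\le\frac12\Phi(Y)$, every triple does. So assume $V>\frac12\Phi(Y)$, and let $\beta=\max_i\|u_i^TW\|$. By \eqref{eq:max}, $\|Y\|_F^2\le8H^2V\le8H^2\kappa_F^2\beta^2$. Since $r$ is a maximal weighted residual, we obtain
\[
\beta/2\le\|r\|\le3H\kappa_F\beta .
\]

By \eqref{eq:cheb}, $T_{\bar\nu}^4+T_{2\bar\nu}^4\ge\frac12(\frac7{16})^2$. We can therefore choose $d$ with $\|rP_d(S)^2\|\ge\|r\|/(5\tau_d^2)$. Let
\[
v_j=r\,(I-2^j\tau_d^2S)\,P_d(S)^2 .
\]
On $[\kappa^{-2},1]$ we have $M/(2\kappa^2)\le|1-Ms|\le M$, and doubling $M$ at most triples $|1-Ms|$. Hence
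\[
\|v_{-J}\|\le2^{-J}\|r\|\le\frac\beta4,\qquad
\|v_J\|\ge\frac{2^J\beta}{20\kappa^2}>\frac\beta4,\qquad \|v_{j+1}\|\le3\|v_j\| .
\]
So we can choose $j$ with $\beta/12\le\|v_j\|\le\beta/4$. Finally, choose $x\in\calx_d$ such that the spectral component of $v_j$ for $I_x$ has norm at least $\|v_j\|/\sqrt{|\calx_d|}$.

Suppose that the row has not changed up to and including some step in line 2 or 3 of Algorithm~\ref{alg:block}. Let $z$ be its weighted residual after that step. Then $zG(S)=v_j$, where $G$ is the product of the remaining factors up to and including line 4. Either $G$ is $P_d$ times a tail of $P_d$, or it is $1-s/x$ times a product of such tails. In both cases $|G|\le\zeta$ on $I_x$. Therefore
\[
\|z\|\ge\frac{\beta}{12\,\zeta\sqrt{|\calx_d|}}\ge\frac{\beta}{12\sqrt{5\zeta\ln\kappa}}=\frac{\sqrt6}{12}H\beta>\frac\beta{1-\chi}.
\]
By Lemma~\ref{lem:lock}(a) and induction, all steps up to and including line 4 act on rows parallel to $u$. The state is then $W+uv_j$. Lemmas~\ref{lem:lock}(c) and~\ref{lem:V} give
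\[
V(Y^+)\le V-\beta^2/2\le(1-\tfrac12\kappa_F^{-2})V .
\]
With \eqref{eq:Phi}, this proves \eqref{eq:success}.

Each triple has probability $1/(2(2J+1)|\calx_d|)\ge1/(c_0H^2L^3)$. By \eqref{eq:Phi} and \eqref{eq:success}, a block multiplies $\E\,\Phi$ by at most $1-1/(c_0H^2L^3\kappa_F^2)$. The theorem follows from $\Phi(Y)\le\|Y\|_F^2\le4H^2\Phi(Y)$ and \eqref{eq:convert}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now take $A=I_m$, for which $\kappa_F^2=m$, $\chi=0$, and $\omega=1$. Part (a) below shows that, for fixed $\theta$, the exponents in Theorems~\ref{thm:mwrbk} and~\ref{thm:grbk} then have optimal worst-case order. Its proof uses the classical worst-case vector for polynomial iterations; see \cite{Greenbaum}. Parts (b) and (c) rule out two simpler choices of steps. In particular, (c) covers Chebyshev steps in any periodic order.

\begin{theorem}\label{thm:lower}
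Let $A=I_m$, $C=0$, and $\kappa\ge2$. In each of the following cases there are a nonsingular diagonal $B$ with $\|B\|=1$ and $\kappa(B)=\kappa$, and an $X^0\ne0$, with the stated property.
\begin{itemize}
\item[(a)] Let $k\ge m$ be given. For all choices of rows and real steps,
\[
\|X^k\|_F^2\ge\tfrac12\,e^{-9k/(m\kappa)}\,\|X^0\|_F^2 .
\]
\item[(b)] For all $k$, all choices of rows, and all steps in $(0,2)$,
\[
\|X^k\|_F^2\ge(1-2\kappa^{-2})^{2k/m}\,\|X^0\|_F^2 .
\]
\item[(c)] Let a periodic sequence of steps in $[1,\kappa^2]$ be given, and let $m$ be a multiple of its period. For MWRBK and all multiples $k$ of $m$,
\[
\|X^k\|_F^2=\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^{2k/m}\|X^0\|_F^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The solution is zero. If row $i$ is selected $k_i$ times in the first $k$ iterations, then $X^k_{i,:}=X^0_{i,:}Q_i(S)$, where $Q_i$ is the product of the corresponding $k_i$ factors $1-as$.

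(a) Let $d=\lfloor2k/m\rfloor$. Let $s_0,\dots,s_d$ be the extremal points of $P_d$ in $[\kappa^{-2},1]$, and take $B=\operatorname{diag}(\sqrt{s_0},\dots,\sqrt{s_d})$. Let $l_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these points. The $l_j$ alternate in sign, so interpolating $P_d$ gives $\sum_j|l_j|=\tau_d$. Let every row of $X^0$ be the unit vector $v$ with $v_j^2=|l_j|/\tau_d$. If $\deg Q\le d$ and $Q(0)=1$, then
\[
\|vQ(S)\|\ge\sum_jv_j^2\,|Q(s_j)|\ge\frac1{\tau_d}\Big|\sum_jl_jQ(s_j)\Big|=\frac1{\tau_d}.
\]
At least $m/2$ rows have $k_i\le d$. The claim follows from \eqref{eq:cheb} and $\ln\frac{\kappa+1}{\kappa-1}\le\frac9{4\kappa}$.

(b) Take $B=\operatorname{diag}(1,1/\kappa)$, and let every row of $X^0$ be $(0,1)$. Then $\|X^k\|_F^2\ge\sum_i(1-2\kappa^{-2})^{2k_i}$. Now apply the inequality of arithmetic and geometric means.

(c) Let $\varrho=(\kappa^2-1)/(\kappa^2+1)$. For $a\in[1,\kappa^2]$, the function $|1-as|$ has a zero in $[\kappa^{-2},1]$, and its maximum there is at least $\varrho$. So there are $s_1,\dots,s_m$ in this interval with $|1-a_{i-1}s_i|=\varrho$. Take $B=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_m},1,1/\kappa)$, and let row $i$ of $X^0B$ be $\varrho^{(i-1)/m}$ times the $i$th unit vector.

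By induction, the residual norms at iteration $k$ are $\varrho^{k/m},\dots,\varrho^{(k+m-1)/m}$, and the largest belongs to row $i=(k\bmod m)+1$. Indeed, this row is selected and receives the step $a_k=a_{i-1}$, which multiplies it by $\pm\varrho$. Hence $m$ iterations multiply every row by $\pm\varrho$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The quadratic dependence on $\kappa(B)$ in Theorem~\ref{thm:old} is caused by the restriction on the stepsize. With long steps, the same row selection and the same update give linear dependence (Theorems~\ref{thm:mwrbk} and~\ref{thm:grbk}). For MWRBK the only additional factor in the exponent is logarithmic in the smallest angle between nonparallel rows, and for $A=I$ the order is optimal. At a higher price, the steps can be drawn in advance (Theorem~\ref{thm:random}).

The constants have not been optimized. The exponent in Theorem~\ref{thm:mwrbk} improves on that in Theorem~\ref{thm:old} once $\kappa(B)$ exceeds roughly $100\ell$, and the power of $\kappa_F$ is unchanged. The error can grow temporarily, by a polynomial factor under Algorithm~\ref{alg:round} and possibly by much more inside a block of Algorithm~\ref{alg:block}. We have not analyzed rounding errors and report no numerical experiments. Whether the dependence on $\chi$ can be removed remains open.

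\end{document}
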